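# Boundary concentration in Bayesian optimization with aggregated random embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The MamBO algorithm of Wang, Zhang, Ng and Pedrielli splits its data among $m$ Gaussian processes and fits each on a $k$-dimensional random projection. It then maximizes the expected improvement (EI) of their weighted sum over the original $d$-dimensional space. We ask where this procedure explores when the projections are redrawn at every iteration, and show that it explores almost exclusively at the boundary.

For a fixed Matérn kernel, arbitrary weights, uniform tie-breaking and a convex search space with rounded boundary, only $N^{O(mk/d)}$ of the first $N$ evaluations are both exploratory and interior. With noise, one-dimensional embeddings and the exponential kernel, the bound covers all interior evaluations of EI, for every bounded objective. Coming within $\varepsilon$ of an interior minimizer then takes $\varepsilon^{-\Omega(d^2/m)}$ design points, whereas random search takes about $\varepsilon^{-d}$. For the squared exponential kernel on a high-dimensional ball, the design can converge almost surely to the boundary, whatever the weights and the tie-breaking. This gives a counterexample to the convergence theorem stated for MamBO.

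## 1 Introduction

Bayesian optimization (BO) addresses the problem

$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X\subset\mathbb R^d\ \text{compact},$$

using expensive observations $f(x)+\xi(x)$, where $\xi(x)\sim\mathcal N(0,\sigma_\xi^2(x))$. A Gaussian process (GP) surrogate supplies a mean, which directs exploitation, and a variance, which directs exploration.

For large $d$ and large data sets, Wang et al. (2022), building on Xuereb et al. (2020), replace the GP by a *Bayesian aggregated model*. This is a weighted sum of GPs, each fitted to a random projection of a random subset of the data. They call the resulting algorithm MamBO.

### 1.1 Motivation

Most embedding methods restrict the search to a subspace. MamBO searches all of $\mathcal X$, but measures its uncertainty only through projections of the design. With fixed projections it can overlook the directions they discard. Redrawing the projections and aggregating several of them appears to remove this defect, since every direction is then examined infinitely often.

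However, a design can cover every low-dimensional projection of a convex body without entering the body. This leads to our question: **how much of its exploration does the aggregated model spend inside the search space?**

### 1.2 Related Work

Without embeddings, variance-driven sampling with a Matérn kernel fills the space. If each point has posterior variance within a constant factor of the maximum, the noise-free design has fill distance $O(N^{-1/d})$ (Wenzel et al., 2021). Every fixed ball therefore receives a positive fraction of the points. Vazquez and Bect (2010) and Bull (2011) prove convergence of EI for such kernels. Redrawn embeddings give convergence when they define subspaces in which to search (Cartis et al., 2023). Lu and Zhu (2024) instead reproject all past data at every iteration, using a single GP.

A preference for the boundary at small budgets is well documented for ordinary GPs (Siivola et al., 2018; Bånkestad et al., 2026; Bånkestad and Sjölund, 2026; Cheon et al., 2026). Doumont et al. (2025) prove that linear surrogates select boundary points. The effect studied here concerns nonparametric kernels and becomes stronger as the budget grows.

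The closest inconsistency result is that of Yarotsky (2013). It treats the squared exponential kernel on an interval, with a particular objective and starting point. It also compares the posterior variance with a product of squared distances, an idea we use in Appendix F.

Two further ingredients have precedents. The case $k=1$ of Lemma 1 is the classical cap estimate from convex approximation (cf. Dudley, 1974), used for ridge functions by Mayer et al. (2015). Lemma 2 is in the spirit of the decoupling arguments of smoothed online learning (Block et al., 2024).

### 1.3 Illustration and Contributions

**Example 1.** Let $\mathcal X$ be the unit ball, and place $n$ independent uniform points on its boundary. Their projection on a line has density proportional to $(1-y^2)^{(d-3)/2}$. The largest gap in $[-\frac12,\frac12]$ has order $(\log n)/n$, while the gaps at $\pm1$ have order $n^{-2/(d-1)}$. For $d\ge4$, the projection thus suggests that the boundary needs more points, although the interior has none.

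Example 1 is only an illustration. The actual design is adaptive, and the weights may favor atypical projections. Our results allow for both.

1. We bound the number of exploratory interior evaluations by $N^{\theta+o(1)}$, with an explicit $\theta=O(mk/d)$, for each Matérn kernel and any weights (Theorem 1).
2. For noisy EI with one-dimensional exponential-kernel submodels, we obtain this bound for all interior evaluations and every bounded objective (Theorem 2).
3. For one-dimensional squared exponential submodels, we prove convergence to the boundary of a ball and concentration at the vertices of a box (Theorem 3).

Section 2 specifies the algorithm, Section 3 studies its exploration, and Section 4 draws the consequences for convergence. Section 5 concludes. Proofs are in the appendix.

## 2 Background

### 2.1 Bayesian Aggregated Model

The algorithm starts from an arbitrary design $x_1,\dots,x_{n_0}$. Iteration $n\ge n_0$ selects $x_{n+1}$ using the current sample means $\bar Y_1,\dots,\bar Y_n$ at $x_1,\dots,x_n$. We take the embeddings to be redrawn whenever the model is rebuilt.

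**Assumption 1.** The integers $m,k$ and a constant $\kappa\in(0,1]$ are fixed. At iteration $n$, the data are split uniformly at random into $m$ groups of prescribed sizes $n_i\ge\kappa n$. The embeddings $\Pi_{n,1},\dots,\Pi_{n,m}\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries, independent of the past. Submodel $i$ is a centered GP on $\mathbb R^k$ with a fixed kernel, fitted to group $i$ with inputs $\Pi_{n,i}x_j$. The noise variances are known and at most $\lambda_+<\infty$.

Let $\mu_{n,i}(x)$ and $V_{n,i}(x)$ be the posterior mean and variance of submodel $i$ at $\Pi_{n,i}x$. The aggregated model has

$$\mu_n(x)=\sum_{i=1}^m w_i\mu_{n,i}(x),\qquad \sigma_n^2(x)=\sum_{i=1}^m w_i^2V_{n,i}(x),$$

where $w_i\ge0$ and $\sum_iw_i=1$. The weights may depend in any measurable way on the data, the groups and the embeddings. This includes the Bayes weights of Wang et al. and their BIC approximation.

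### 2.2 Acquisition Function

With $T=\min_j\bar Y_j$, MamBO maximizes

$$\mathrm{EI}(x)=\sigma_n(x)\,\Psi\!\left(\frac{T-\mu_n(x)}{\sigma_n(x)}\right),\qquad \Psi(t)=t\Phi(t)+\phi(t).$$

The function $\Psi$ is positive and increasing.

**Definition 1.** Fix a deterministic sequence $\gamma_n\in(0,1]$ with $\gamma_n=n^{-o(1)}$. Iteration $n$ is *exploratory* if $\sigma_n(x_{n+1})\ge\gamma_n\max_{\mathcal X}\sigma_n$.

If there is no noise and all observed values are zero, then $\mathrm{EI}=\sigma_n/\sqrt{2\pi}$, so every iteration is exploratory.

Put $K=mk$, and let $P_n$ be the orthogonal projector onto the span of the rows of all the $\Pi_{n,i}$. When $K<d$, the model is constant on each *section* $\{x\in\mathcal X:P_n(x-z)=0\}$. Every section reaches the boundary, so our question requires a convention on ties. Theorems 1 and 2 use the neutral one.

**Assumption 2.** We have $K<d$ and $\mathcal X=L+\rho\mathbb B$, where $L$ is compact and convex, $\rho>0$, and $\mathbb B$ is the unit ball. At iteration $n$ the algorithm selects a section $G_n$. If $G_n$ meets the interior of $\mathcal X$, then $x_{n+1}$ is drawn uniformly from $G_n$. Otherwise $x_{n+1}$ is any point of $G_n$.

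This covers balls, ellipsoids, and boxes with arbitrarily slightly rounded edges and corners.

**Definition 2.** Iteration $n$ is *$r$-deep* if $G_n$ contains a point at distance at least $r$ from $\partial\mathcal X$.

In particular, every iteration that evaluates such a point is $r$-deep. Unless stated otherwise, the constants $c,C>0$ and the $o(1)$ terms may depend on all fixed parameters, including $d$ and $r$.

## 3 Exploration by the Aggregated Model

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the kernel is Matérn with smoothness $\nu>0$. Set*

$$a=\begin{cases}K\max(\nu,1)&\text{without noise},\\ K\max(\nu,1)+2\nu&\text{with noise},\end{cases}\qquad\quad \theta=\frac{4a}{d+k-2+2a}.$$

*For every $r>0$, the number of iterations $n<N$ that are both exploratory and $r$-deep is at most $N^{\theta+o(1)}$, in expectation and almost surely. This holds for every objective, weighting rule, rule for selecting sections, and allocation of replicates.*

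The proof has two steps. First, whatever the design, a fresh projection leaves a large hole at the edge of the projected search space.

**Lemma 1.** *Let $\mathcal X=L+\rho\mathbb B$, $k<d$ and $D=(d+k-2)/2$. Fix $x_1,\dots,x_n\in\mathcal X$ and $h>0$. With probability at least $1-Cnh^D$ over a Gaussian embedding $\Pi$, some $x\in\mathcal X$ satisfies $|\Pi(x-x_j)|\ge h$ for all $j$.*

Second, deep holes are used up quickly. A point drawn from one deep section also helps to fill holes that later, unrelated embeddings will reveal. Define the tube

$$Z_n(\delta)=\{x\in\mathcal X:|P_n(x-z)|\le\delta\},\qquad z\in G_n.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $0<\delta\le\min(r,\frac12)$, $q\ge1$ and $\beta\in(0,1)$. With probability at least $1-\beta$, over the entire run there are at most*

$$C\delta^{-K}\left(q+\log\frac1{\delta\beta}\right)$$

*$r$-deep iterations $n$ at which $Z_n(\delta)$ contains fewer than $q$ of $x_1,\dots,x_n$.*

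The exponent in Lemma 2 is $K$, as it would be for a single fixed embedding. The exponent in Lemma 1 is about $d/2$. Theorem 1 follows from this difference.

**Corollary 1.** *In the setting of Theorem 1, run noise-free EI on $f\equiv0$. Almost surely, the fill distance satisfies*

$$\max_{x\in\mathcal X}\min_{j\le N}|x-x_j|\ge N^{-\theta/d-o(1)}.$$

**Remark 1.** For $m=1$, $\nu\le1$ and no noise, $\theta<1$ exactly when $d\ge k+3$. Discarding three dimensions therefore suffices to make the interior share of the design vanish. For $d=100$, $m=3$ and $k=2$, with the same kernels and no noise, $\theta=3/14$.

## 4 Convergence Analysis of MamBO

### 4.1 Slow Approach for Every Objective

**Assumption 3.** We have $k=1$, and the kernel is $\sigma_F^2e^{-|y-y'|/\ell}$. The objective is bounded, and $\sigma_\xi^2(x)\ge\lambda_->0$. At iteration $n$ every design point has $s_n$ replicates, where $s_n=n^{o(1)}$ is deterministic and nondecreasing. The selected section maximizes EI.

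Equal allocation with $s_n=\lceil\log^2(n+1)\rceil$ meets both this assumption and the allocation assumption of Wang et al.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\theta=4(m+1)/(d+2m+1)$.*

*(a) For every $r>0$, at most $N^{\theta+o(1)}$ of $x_1,\dots,x_N$ are at distance at least $r$ from $\partial\mathcal X$, in expectation and almost surely.*

*(b) For every interior point $x^*$, almost surely*

$$\min_{n_0<j\le N}|x_j-x^*|\ge N^{-\theta/(d-m)-o(1)}.$$

The theorem applies even to $f(x)=|x-x^*|^2$. For $d=100$ and $m=3$, and as $\varepsilon\to0$, MamBO needs more than $\varepsilon^{-648}$ design points to place a new one within $\varepsilon$ of $x^*$. Uniform sampling needs about $\varepsilon^{-100}$.

Theorem 2 follows from Theorem 1 and the next lemma. The lemma does not require the submodels to be correctly specified.

**Lemma 3.** *Under Assumptions 1–3, there is a deterministic $\gamma_n=n^{-o(1)}$ for which iteration $n$ is exploratory with probability $1-O(n^{-2})$.*

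### 4.2 Failure of Convergence

For the squared exponential kernel, which is the example used by Wang et al., we need neither a tie-breaking convention nor $K<d$.

**Theorem 3.** *Suppose Assumption 1 holds with $k=1$, no noise, and kernel $\sigma_F^2e^{-(y-y')^2/(2\ell^2)}$. Suppose the design points are distinct and every iteration is exploratory.*

*(a) If $\mathcal X=\mathbb B$ and $d\ge441+31\log(m/\kappa^2)$, then $|x_n|\to1$ almost surely.*

*(b) There are absolute constants $c,C>0$ such that the following holds for $\mathcal X=[-1,1]^d$. Almost surely, the upper limiting fraction of design points farther than $e^{-cd}$ from every vertex is at most $Cm\kappa^{-1}d^2e^{-cd}$.*

**Corollary 2.** *With the model and ball of Theorem 3(a), for every $\beta>0$ there is an $f\in C^\infty$ with $\min f=-1$ such that, with probability at least $1-\beta$, MamBO with EI observes only the value $0$ forever.*

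**Remark 2.** This setting satisfies Assumptions 1–4 of Wang et al. (2022), with zero prior mean. Their Lemma 1 (density of the design) and Theorem 2 (convergence) therefore do not hold as stated. Their argument bounds EI from above near sampled points, whereas density also needs a lower bound away from them.

With balanced groups, $m$ may be exponentially large in $d$ in Theorem 3(a). The failure thus persists when $m\ge d$, so that the embeddings of a single iteration jointly determine $x$.

## 5 Conclusions

Redrawing and aggregating embeddings does not restore the space-filling behavior of a full-dimensional GP. The edge of a projected search space is much harder to cover than its middle, and it absorbs almost all exploration. No choice of weights changes this.

The results are asymptotic, and the constants in Theorems 1 and 2 depend on $d$. Those two theorems do not cover boxes with sharp corners. We do not know whether $\theta$ is optimal, whether the Matérn design is eventually dense, or whether Theorems 2 and 3 extend to $k\ge2$.

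# Appendix

## A Preliminaries

Consider a submodel $F$ with inputs $y_j$, noise variances $\lambda_j\le\lambda_+$, and reproducing kernel Hilbert space $H$. Its posterior mean at $y$ is $\sum_j\alpha_j\bar Y_j$, where $\alpha$ attains the minimum in

$$V(y)=\min_\alpha\Big\{\mathbb E\Big(F(y)-\sum_j\alpha_jF(y_j)\Big)^2+\sum_j\alpha_j^2\lambda_j\Big\}.\tag{1}$$

By the reproducing property,

$$\Big|g(y)-\sum_j\alpha_jg(y_j)\Big|\le\|g\|_H\,V(y)^{1/2}\qquad(g\in H).\tag{2}$$

For a Matérn kernel, $H$ is the Sobolev space of order $\nu+k/2$. A smooth bump of height one and radius $h\le1$ therefore has norm at most $Ch^{-\nu}$. By (2),

$$V(y)\ge ch^{2\nu}\quad\text{if }\min_j|y-y_j|\ge h.\tag{3}$$

Put $\nu'=\min(\nu,1)$. Matérn increments over distances at most $t$ have variance at most $Ct^{2\nu'}\log(e+1/t)$. If at least $q$ inputs lie within $t$ of $y$, averaging them in (1) gives

$$V(y)\le Ct^{2\nu'}\log(e+1/t)+\lambda_+/q.\tag{4}$$

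Without noise we take $\lambda_+=0$.

Finally, let $I_j$ be adapted indicators with conditional means $p_j$. The processes $\exp\sum(p_j/2-I_j)$ and $\exp\sum(I_j-2p_j)$ are supermartingales. By Ville's inequality, each of the following holds for all $n$ simultaneously with probability at least $1-\beta$:

$$\sum_{j\le n}p_j\le2\sum_{j\le n}I_j+2\log\frac1\beta,\qquad \sum_{j\le n}I_j\le2\sum_{j\le n}p_j+\log\frac1\beta.\tag{5}$$

## B Proof of Lemma 1

Let $g_1,\dots,g_k$ be the rows of $\Pi$, and put $u=g_1/|g_1|$. Let $l(u)$ maximize $u\cdot l$ over $L$, and set $x(u)=l(u)+\rho u\in\mathcal X$. By a union bound, it suffices to show that $\mathbb P(|\Pi(x(u)-x)|<h)\le Ch^D$ for each fixed $x\in\mathcal X$.

Write $x=l+\rho v$, where $l$ is the point of $L$ nearest to $x$. Then $|v|\le1$ and

$$(l(u)-l)\cdot v\le0\le(l(u)-l)\cdot u.$$

It follows that

$$u\cdot(x(u)-x)\ge\rho(1-u\cdot v)\ge\tfrac\rho2|u-v|^2,\qquad (x(u)-x)\cdot(u-v)\ge\rho|u-v|^2.$$

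By the first inequality, the event in question requires $|u-v|\le s:=(2h/(\rho|g_1|))^{1/2}$. By the second, $|x(u)-x|\ge\rho|u-v|$. Given $g_1$, the other rows therefore satisfy $|g_i\cdot(x(u)-x)|<h$ independently, each with probability at most $Ch/|u-v|$.

The direction $u$ is uniform and independent of $|g_1|$, and $\mathbb P(|u-v|\le t)\le Ct^{d-1}$ for all $t>0$. Summing over dyadic ranges of $|u-v|$ bounds the required probability by

$$Ch^{k-1}\,\mathbb E\big[|u-v|^{1-k}\mathbf 1_{|u-v|\le s}\big]\le Ch^{k-1}\,\mathbb E s^{d-k}\le Ch^{k-1+(d-k)/2}=Ch^D.$$

Here we used $\mathbb E|g_1|^{-(d-k)/2}<\infty$. ∎

## C Proof of Lemma 2

### C.1 A finite family of tubes

Discretize the projector $P$ and the point $z\in\mathcal X$. This gives a deterministic family $\mathcal F_\delta$ of at most $(C/\delta)^{d^2+d}$ functions such that each function $x\mapsto|P(x-z)|$ is within $\delta/4$ of a member, uniformly on $\mathcal X$. If $\psi$ is the member for iteration $n$, then

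$$Z_n(\delta/2)\subset\{\psi\le\tfrac34\delta\}\subset Z_n(\delta)\subset\{\psi\le\tfrac54\delta\}\subset Z_n(\tfrac32\delta).\tag{6}$$

Let $\pi_s$ be the conditional law of $x_{s+1}$ after $G_s$ has been selected. Apply the first inequality in (5) to each set $\{\psi\le\frac34\delta\}$, and take a union bound. With probability at least $1-\beta$, every iteration $n$ counted in the lemma satisfies

$$\sum_{s<n}\pi_s\big(Z_n(\delta/2)\big)\le Q:=2q+2\log(|\mathcal F_\delta|/\beta).\tag{7}$$

### C.2 Overlap of deep sections

Work on this event, and take any $J$ of the counted iterations. For each, choose $z_n\in G_n$ with $z_n+r\mathbb B\subset\mathcal X$, and put

$$A_n=(z_n+r\mathbb B)\cap Z_n(\delta/4).$$

Since $P_n$ has rank $K$ almost surely, $\operatorname{vol}A_n\ge c\delta^K$.

Let $s<n$ be two of these iterations, and let $x\in A_s\cap A_n$. The point $x'=x-P_s(x-z_s)$ lies in $z_s+r\mathbb B$ and satisfies $P_s(x'-z_s)=0$, so $x'\in G_s$. Also $|x'-x|\le\delta/4$, so $x'\in Z_n(\delta/2)$. By Fubini's theorem,

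$$\operatorname{vol}(A_s\cap A_n)\le C\delta^K\operatorname{vol}_{d-K}\big(G_s\cap Z_n(\delta/2)\big)\le C\delta^K\pi_s\big(Z_n(\delta/2)\big).$$

The last step holds because $\pi_s$ is uniform on $G_s$, whose volume is bounded. Likewise $\operatorname{vol}A_n\le C\delta^K$.

Apply the Cauchy–Schwarz inequality to $\sum_n\mathbf 1_{A_n}$, and then use (7):

$$cJ^2\delta^{2K}\le\Big(\sum_n\operatorname{vol}A_n\Big)^2\le\operatorname{vol}(\mathcal X)\sum_{s,n}\operatorname{vol}(A_s\cap A_n)\le C\delta^KJ(1+2Q).$$

Hence $J\le C\delta^{-K}Q$. ∎

## D Proofs of Theorem 1 and Corollary 1

Fix $\epsilon>0$ and a large $N$. Set

$$h=N^{-2/(D+a)},\qquad\delta=h^{\nu/\nu'}N^{-\epsilon},\qquad q=\begin{cases}N^\epsilon&\text{without noise},\\N^\epsilon h^{-2\nu}&\text{with noise}.\end{cases}$$

With probability $1-O(1/N)$, the following three statements hold.

1. The conclusion of Lemma 2 holds with $\beta=1/N$.
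2. $\|\Pi_{n,i}\|\le\log N$ for all $n<N$ and all $i$.
3. For all $n<N$ and $\psi\in\mathcal F_\delta$, if $\{\psi\le\frac54\delta\}$ contains at least $q$ of $x_1,\dots,x_n$, then it contains at least $\kappa q/2$ points of each group.

For the third statement, the Chernoff bound for sampling without replacement gives failure probability at most $e^{-\kappa q/8}$ for each triple $(n,\psi,i)$. There are only polynomially many such triples.

Suppose these statements hold and $Z_n(\delta)$ contains at least $q$ design points. By (6), each submodel has at least $\kappa q/2$ inputs within $\frac32\delta\log N$ of its projection of $x_{n+1}$. Since $\sigma_n^2\le\max_iV_{n,i}$, inequality (4) gives

$$\sigma_n^2(x_{n+1})\le h^{2\nu}\big(N^{-2\nu'\epsilon+o(1)}+CN^{-\epsilon}\big).\tag{8}$$

Call iteration $n$ *exceptional* if the conclusion of Lemma 1 fails for one of its $m$ embeddings. The expected number of exceptional $n<N$ is at most $CN^2h^D=CN^\theta$. Some weight is at least $1/m$. At any other iteration, (3) therefore gives

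$$\max_{\mathcal X}\sigma_n^2\ge ch^{2\nu}/m^2.\tag{9}$$

Since $\min_{n<N}\gamma_n=N^{-o(1)}$, an iteration satisfying (8) and (9) is not exploratory when $N$ is large. So each exploratory $r$-deep iteration is either exceptional or counted in Lemma 2. The expected number of such iterations is at most

$$O(1)+CN^\theta+C\delta^{-K}(q+\log N)\le CN^{\theta+(K+1)\epsilon},$$

where we used $\nu/\nu'=\max(\nu,1)$ and $h^{-a}=N^\theta$.

As $\epsilon$ is arbitrary, the bound in expectation follows. The count is nondecreasing in $N$, so Markov's inequality and the Borel–Cantelli lemma along $N=2^j$ give the almost sure bound. ∎

For Corollary 1, every iteration is exploratory. A ball of radius $\rho/2$ centered in $L$ thus contains $M\le N^{\theta+o(1)}$ design points. It therefore contains a ball of radius $c(M+1)^{-1/d}$ with no design point. ∎

## E Proofs of Lemma 3 and Theorem 2

Fix a large $n$, and put $\Delta=(\lambda_-/(s_n\log n))^{1/2}$.

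### E.1 Few sample means are near the minimum

Generate in advance all the randomness of the algorithm, together with an infinite row of independent standard normal noise variables for each index $j$. The point $x_j$ is determined by the algorithm's randomness and the rows before $j$. Given this information, the sample mean $\bar Y_j$ used at iteration $n$ is normal with mean $f(x_j)$ and variance $\lambda_j=\sigma_\xi^2(x_j)/s_n$. In particular, with probability $1-O(n^{-2})$,

$$\max_{j\le n}|\bar Y_j|\le B:=C\sqrt{\log n}.$$

Let $M(t)=\#\{j\le n:\bar Y_j\le t\}$, and let $\Lambda(t)$ be the sum of the corresponding conditional probabilities. For $0\le\eta\le2/\sqrt{\log n}$ and all $z$,

$$\Phi(z+\eta)\le C\Phi(z)+1/n.$$

This is immediate if $z+\eta\le-\sqrt{2\log n}$. Otherwise it follows by integrating $(\log\Phi)'(t)\le1+\max(0,-t)$ over $[z,z+\eta]$. Consequently,

$$\Lambda(t+2\Delta)\le C\Lambda(t)+1.$$

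Apply both inequalities in (5), with $\beta=n^{-3}$, at the $n^{o(1)}$ points of $\Delta\mathbb Z\cap[-B-\Delta,B+2\Delta]$. Let $t$ be the largest grid point strictly below $T$. Then $M(t)=0$, so $\Lambda(t)\le C\log n$. Hence, with probability $1-O(n^{-2})$,

$$M(T+\Delta)\le M(t+2\Delta)\le C\log n.\tag{10}$$

We may also assume $\|\Pi_{n,i}\|\le\log n$ for all $i$.

### E.2 Bounds on the predictor

For the exponential kernel, $\|g\|_H^2$ is a constant multiple of $\int(g^2+\ell^2g'^2)$. The posterior mean is the unique minimizer of

$$\|g\|_H^2+\sum_j(g(y_j)-\bar Y_j)^2/\lambda_j.$$

If the data lie in $[0,1]$, truncating $g$ to $[0,1]$ increases neither term. The posterior mean then also lies in $[0,1]$. Taking coordinate vectors and the all-ones vector as data shows that $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. In particular,

$$\mu_n(x)-T\le2B.\tag{11}$$

Fix a submodel $i$ and a point $x$, and write $V=V_{n,i}(x)$. By (1), $\alpha_j\le(s_nV/\lambda_-)^{1/2}$. There is a function of norm at most $C\log n$ that equals one on the interval $\Pi_{n,i}\mathcal X$. By (2), $1-\sum_j\alpha_j\le CV^{1/2}\log n$. Combining these bounds with (10),

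$$\begin{aligned}\mu_{n,i}(x)-T&=\sum_j\alpha_j(\bar Y_j-T)-T\Big(1-\sum_j\alpha_j\Big)\\&\ge\Delta-\Delta\sum_{j:\,\bar Y_j\le T+\Delta}\alpha_j-(\Delta+B)\Big(1-\sum_j\alpha_j\Big)\ \ge\ \Delta-AV^{1/2},\end{aligned}$$

where $A=n^{o(1)}$ is deterministic. Averaging with the weights and applying Cauchy–Schwarz gives

$$\mu_n(x)-T\ge\Delta-A\sqrt m\,\sigma_n(x).\tag{12}$$

### E.3 Comparison of expected improvements

Let $x'$ maximize $\sigma_n$, and set

$$\gamma_n=\min\Big\{1,\ \frac{\Delta}{2A\sqrt m\,\sigma_F},\ \frac{\Delta}{4B}\Big\}=n^{-o(1)}.$$

Suppose $\sigma_n(x)<\gamma_n\sigma_n(x')$. Since $\sigma_n(x')\le\sigma_F$, inequality (12) gives $\mu_n(x)-T\ge\Delta/2$. With (11), this yields

$$\frac{\mu_n(x)-T}{\sigma_n(x)}>\frac{2B}{\sigma_n(x')}\ge\frac{\mu_n(x')-T}{\sigma_n(x')}.$$

Both factors in the formula for EI are then smaller at $x$ than at $x'$, so $x$ is not selected. This proves Lemma 3. ∎

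### E.4 Proof of Theorem 2

By Lemma 3, the expected total number of nonexploratory iterations is finite. Apply Theorem 1 with $k=1$, $\nu=\frac12$ and $a=m+1$. It shows that there are at most $N^{\theta+o(1)}$ $r$-deep iterations before $N$, which proves (a).

For (b), put $r=\frac12\operatorname{dist}(x^*,\partial\mathcal X)$, and let $\varepsilon\le r$. Only an $r$-deep iteration can sample in $x^*+\varepsilon\mathbb B$. Its section has volume at least $cr^{d-m}$, so it does so with conditional probability at most $C\varepsilon^{d-m}$. Therefore

$$\mathbb P\Big(\min_{n_0<j\le N}|x_j-x^*|\le\varepsilon\Big)\le N^{\theta+o(1)}\varepsilon^{d-m}.$$

Take $\varepsilon=N^{-\theta/(d-m)-\eta}$ for any $\eta>0$. The Borel–Cantelli lemma along $N=2^j$, together with monotonicity of the minimum in $N$, proves (b). ∎

## F Proofs of Theorem 3 and Corollary 2

### F.1 A product formula for the variance

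Rescale so that $\sigma_F=\ell=1$. Let $y_1,\dots,y_p\in[-R,R]$ be distinct, and put $\omega(y)=\prod_j(y-y_j)$. We claim that, for $|y|\le R$,

$$e^{-R^2-2R\sqrt p}\,\frac{\omega(y)^2}{p!}\le V(y)\le e^{R^2+2R\sqrt p}\,\frac{\omega(y)^2}{p!}.\tag{13}$$

Yarotsky's comparison has an error factor $e^{O(p)}$. We need the subexponential factor in (13).

The space $H$ consists of the functions $g=e^{-y^2/2}G$ with $G=\sum_lb_ly^l$ and $\|g\|_H^2=\sum_ll!\,b_l^2<\infty$. The variance $V(y)$ is the supremum of $g(y)^2$ over functions of norm at most one that vanish at every $y_j$. Put

$$S=\sum_j\binom pj\frac{R^{2j}}{j!}\le\sum_j\frac{(pR^2)^j}{(j!)^2}\le e^{2R\sqrt p}.$$

The choice $G=\omega$ has squared norm at most $\sum_j\binom pj^2R^{2j}(p-j)!=p!\,S$. This gives the lower bound.

For any admissible $G$, Rolle's theorem gives $G(y)=\omega(y)G^{(p)}(\zeta)/p!$ for some $|\zeta|\le R$. By Cauchy–Schwarz and the identity $\binom{p+l}{l}=\sum_j\binom pj\binom lj$,

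$$G^{(p)}(\zeta)^2\le p!\sum_l\binom{p+l}{l}\frac{R^{2l}}{l!}=p!\,e^{R^2}S.$$

This gives the upper bound.

### F.2 Location of near-maximizers

Let $t_1,\dots,t_p\in[-1,1]$, and put $U(y)=p^{-1}\sum_j\log|y-t_j|$. Fix $s\in(0,1]$. Suppose that

- at most a fraction $1/100$ of the $t_j$ satisfy $|t_j|>\frac14$;
- at most a fraction $s/100$ of the $t_j$ satisfy $|t_j|>\max(\frac14,1-s)$.

We claim that

$$U(y)\le\max_{[-1,1]}U-s/7\qquad\text{for }|y|=1-s.\tag{14}$$

By symmetry, take $y=1-s$. Let $\chi(t)$ be the average of $\log|y'-t|-\log|y-t|$ over $y'\in[1-s/4,1]$. There are three cases.

- If $|t|\le\frac14$, then $|y'-t|-|y-t|\ge s/4$ and $|y'-t|\le\frac54$. Hence $\chi(t)\ge s/5$.
- If $|t|>\frac14$ and $t\le y$, then $\chi(t)\ge0$.
- Otherwise $t>\max(\frac14,1-s)$, so $|y-t|\le s$. The average of $\log|y'-t|$ is at least $\log(s/8)-1$. Hence $\chi(t)\ge-4$.

Averaging over the $t_j$ gives $\max U-U(y)\ge0.99s/5-4s/100\ge s/7$, which proves (14).

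Now let $\mathcal X$ be the ball or the box. For an embedding vector $g$, put

$$t_g(x)=\frac{g\cdot x}{\max_{z\in\mathcal X}g\cdot z},\qquad Q_n(g,s)=\frac1n\#\big\{j\le n:|t_g(x_j)|>\max(\tfrac14,1-s)\big\}.$$

Let $c_1=\kappa/100$. Call $g$ *$s$-crowded* at iteration $n$ if $Q_n(g,s)>c_1s$. Since $n_i\ge\kappa n$, if $g$ is neither $s$-crowded nor $1$-crowded, then the values $t_g(x_j)$ in each group satisfy the hypotheses of (14).

At iteration $n$, choose $i$ to maximize $w_i^2V_{n,i}(x_{n+1})$. Then $w_i>0$, and since the iteration is exploratory,

$$V_{n,i}(x_{n+1})\ge\frac{\gamma_n^2}{m}\max_{\mathcal X}V_{n,i}.$$

Let $g$ be the embedding vector of this submodel, and let $U$ be formed from the values $t_g(x_j)$ in its group. Almost surely the projected inputs are distinct, and for all large $n$ we may take $R=\log n$ in (13). It follows that $U(t_g(x_{n+1}))$ is within $O(n^{-1/2}\log n)$ of $\max U$. Comparing with (14), we obtain:

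> **(∗)** Almost surely, for all large $n$, one of the $m$ embedding vectors $g$ has the following property. With $s=1-|t_g(x_{n+1})|$, either $s\le n^{-1/4}$, or $g$ is $s$-crowded, or $g$ is $1$-crowded.

### F.3 The ball

Here $t_g(x)=u\cdot x$, where $u=g/|g|$ is uniform on the sphere. The squared coordinate $u_1^2$ has law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{d-1}2)$. Hence, for $|x|\le1$,

$$\mathbb P\big(|u\cdot x|>\max(\tfrac14,1-s)\big)\le\min\big(\tfrac{15}{16},2s\big)^{(d-1)/2}\le\eta s^2,\qquad\eta=4\big(\tfrac{15}{16}\big)^{(d-5)/2}.\tag{15}$$

The assumption on $d$ gives $32m\eta\le c_1^2$.

Let $\tau\in(0,1]$. The function $Q_n(g,s)$ is nondecreasing in $s$. So if $g$ is $s$-crowded for some $s\le\tau$, then $Q_n(g,\tau2^{-l})>c_1\tau2^{-l-1}$ for some $l\ge0$. By (15) and Markov's inequality,

$$\mathbb P\big(\text{some embedding is $s$-crowded for some $s\le\tau$}\mid\text{past}\big)\le\frac{4m\eta\tau}{c_1}\le\frac{c_1\tau}8.\tag{16}$$

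Call iteration $n$ *bad* if $1-|u\cdot x_{n+1}|>n^{-1/4}$ for each of its $m$ directions $u$. Let $b$ be the upper limiting frequency of bad iterations. At an iteration that is not bad, $x_{n+1}$ is within $\sqrt2\,n^{-1/8}$ of $\pm u$ for one of those directions.

The directions from all iterations are independent and uniform. The Glivenko–Cantelli theorem for half-spaces, continuity of cap measure, and (15) therefore give, almost surely,

$$Q_n(g,s)\le m\eta s^2+b+o(1)\quad\text{uniformly in }g\ne0\text{ and }s\in(0,1].\tag{17}$$

We show by induction that $b\le c_1\tau/4$ almost surely for $\tau=\frac12,\frac14,\dots$

By (∗), every sufficiently late bad iteration has an embedding that is $s$-crowded for some $s\le1$. By (16) with $\tau=1$ and the strong law for bounded martingale differences, $b\le c_1/8$. This is the base case.

Suppose $b\le c_1\tau/4$. Since $m\eta\le c_1/2$, inequality (17) gives $Q_n(g,s)\le\frac34c_1s+o(1)$ uniformly over $g$ and $s\in[\tau,1]$. Thus

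$$\text{for all large $n$, no vector is $s$-crowded for any }s\in[\tau,1].\tag{18}$$

By (∗), a sufficiently late bad iteration now requires an embedding that is $s$-crowded for some $s<\tau$. By (16) and the strong law, $b\le c_1\tau/8$. This completes the induction.

Consequently (18) holds almost surely for every $\tau=2^{-l}$. Together with (∗), it gives $|x_{n+1}|>1-\tau$ for all large $n$. This proves (a).

### F.4 The box

Here $t_g(x)=g\cdot x/\|g\|_1$. For a standard normal variable $Z$, the variable $Z-|Z|/4$ has negative mean. So there are absolute constants $\lambda,c>0$ with $\mathbb Ee^{\lambda(Z-|Z|/4)}=e^{-4c}$. For $|t|\le1$, symmetry gives

$$\mathbb Ee^{\lambda(tZ-|Z|/4)}=\mathbb E\big[\cosh(\lambda tZ)e^{-\lambda|Z|/4}\big]\le e^{-4c}.$$

Hence $\mathbb P(|t_g(x)|>\frac14)\le2e^{-4cd}$ for every $x$ in the box.

Put $\tau=e^{-2cd}$. Given the past,

$$\mathbb P\big(Q_n(g,1)>c_1\tau\big)\le2e^{-2cd}/c_1,\qquad\mathbb P\big(\|g\|_1>e^{cd}\min_l|g_l|\big)\le Cd^2e^{-cd}.$$

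The first bound is Markov's inequality. The second follows by conditioning on all coordinates but one, using the bounded normal density, and taking a union bound over coordinates.

Suppose neither event occurs for any of the $m$ embeddings. Then none of them is $s$-crowded for any $s\in[\tau,1]$. For large $n$, (∗) gives an embedding with $1-|t_g(x_{n+1})|<\tau$. For the corresponding vertex $v=\pm\operatorname{sign}(g)$,

$$\|x_{n+1}-v\|_1\le\frac{\tau\|g\|_1}{\min_l|g_l|}\le e^{-cd}.$$

The strong law for bounded martingale differences now proves (b). ∎

### F.5 Proof of Corollary 2

Run MamBO on $f\equiv0$. It maximizes EI over unsampled points, so its design points are distinct and every iteration is exploratory. By Theorem 3(a), almost surely only finitely many of them lie in $\frac12\mathbb B$.

At most countably many points have positive probability of ever being sampled. Choose $x^*\in\frac14\mathbb B$ outside this set. The distance from $x^*$ to the entire design is then almost surely positive. For some $\varepsilon\in(0,\frac14)$, the design avoids $x^*+\varepsilon\mathbb B$ with probability at least $1-\beta$.

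Let $f$ be smooth, supported in this ball, with minimum $-1$. Couple the runs on $f$ and on $0$ by using the same random inputs. The two runs agree until one of them enters the ball. With probability at least $1-\beta$, the run on $f$ therefore observes only zeros. ∎
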